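# Sharp Thresholds of Convex Relaxations for the Binary Quadratic Equations Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary signal of length $N$ is observed through $M$ Gaussian quadratic equations. We ask how many equations a convex method needs when it is told that the signal is binary. For $\pm1$ signals, the basic semidefinite relaxation has a sharp threshold at $M=\alpha_*N$, where $\alpha_*\approx2.629$ is the value of a scalar variational problem. The same formula covers 0-1 signals of density at least $1/2$. The threshold does not move when any fixed level of the sum-of-squares hierarchy is combined with all cutting planes on $o(N)$ variables. It drops once the cutting planes may involve a fixed fraction of the variables. At density $0.55$, a message passing algorithm of complexity $O(N^3)$ provably succeeds below this threshold.

## I. Introduction

We consider the recovery of a signal $x\in\mathcal X^N$ from the equations
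$$y_i=x^{\mathsf T}A_ix,\qquad i=1,\dots,M,\tag{1}$$
where the known $N\times N$ matrices $A_i$ have independent $\mathcal N(0,1/N)$ entries and $M/N\to\alpha$. This is the real, noiseless case of the generalized quadratic equations model of Zhu [1]. We treat two alphabets:

- **Sign case:** $\mathcal X=\{-1,1\}$. The signal is a binary symbol vector or a cut, and is identifiable up to a global sign.
- **0-1 case:** $\mathcal X=\{0,1\}$, with a limiting fraction $\rho>0$ of ones. The detection experiment of [1] uses $\rho=0.55$ and $M=4N$.

Zhu proposes Quadratic Message Passing (QMP) in order to exploit the prior, and compares it with gradient methods such as Wirtinger flow [2]. One application listed there is the quadratic (0,1)-problem, which Helmberg and Rendl [3] solve by semidefinite programs and cutting planes. Those methods also exploit the prior. How many of the equations (1) do they need, and how many do the cutting planes save?

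Lifting [4] makes (1) linear in $xx^{\mathsf T}$, and trace minimization then needs about $3N$ equations [5]. However, it ignores the alphabet. For the sign case, Chandrasekaran, Recht, Parrilo and Willsky [6, Sec. 4.3] showed that $O(N)$ equations suffice for both the cut polytope and its semidefinite relaxation. They suggested quantifying such tradeoffs along the theta body (sum-of-squares) hierarchy. Chandrasekaran and Jordan [7] compared the same sets in denoising. These are the closest results to ours, but they give neither the sharp constant nor the effect of tighter relaxations.

Sum-of-squares is known not to improve the spectral bound for maximizing a Gaussian quadratic form over the hypercube [8], [9]. Methods for extending degree-two solutions to higher degree appear in [10], [11]. However, these works concern unbiased variables. Recovery is decided near one vertex, where flips are rare and occur at unequal rates, and there the Boolean constraints do improve on the spectral constant $3$.

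**Organization:** Section II defines the relaxations and states the results. Section III proves the thresholds, using a lemma proved in Section IV. Section V treats message passing, and Section VI evaluates the constants.

The contributions are the following. (i) We determine the sharp threshold of the semidefinite relaxation. (ii) We show that fixed-level sum-of-squares does not lower it, and that cutting planes lower it exactly when they may involve linearly many variables. (iii) We give a message passing algorithm that succeeds below it at the density used in [1].

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}(A^{\mathsf T}B)$. The symbol $\odot$ and powers of vectors act entrywise. $\operatorname{Diag}(v)$ is a diagonal matrix and $\operatorname{diag}(X)$ is the diagonal of $X$. "W.h.p." means with probability tending to one as $N\to\infty$.

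## II. The Relaxations and Their Thresholds

### A. Three Convex Sets

Let $\mathcal K$ be a convex set of symmetric matrices containing $\xi\xi^{\mathsf T}$ for all $\xi\in\mathcal X^N$. We say that $\mathcal K$ *recovers* $x$ if $xx^{\mathsf T}$ is the only $X\in\mathcal K$ with $\langle A_i,X\rangle=y_i$ for all $i$.

i) **The exact hull** $\mathcal H$ is the convex hull of the matrices $\xi\xi^{\mathsf T}$.

ii) **Sum-of-squares.** A level-$D$ pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on the polynomial functions of degree at most $2D$ on $\mathcal X^N$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for $\deg f\le D$. Let $\mathcal S_D$ be the set of matrices $\tilde{\mathbb E}\xi\xi^{\mathsf T}$. Thus $\mathcal S_1$ is the basic semidefinite relaxation. It is $\{X\succeq0:X_{ii}=1\}$ in the sign case and $\{X:X\succeq\operatorname{diag}(X)\operatorname{diag}(X)^{\mathsf T}\}$ in the 0-1 case.

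iii) **Cutting planes.** $\mathcal P_k$ consists of the symmetric matrices whose $k\times k$ principal submatrices lie in the exact hull on $k$ variables. It imposes every valid inequality on at most $k$ variables. For example, $k=3$ includes the triangle inequalities.

### B. Main Results

In the sign case, conjugation by $\operatorname{Diag}(x)$ preserves these sets and the law of the $A_i$, so we take $x=\mathbf 1$ and $\rho=1$. In both cases we then have $x\in\{0,1\}^N$ and $\|x\|^2/N\to\rho$. Let $\ell$ be the distance between the two letters: $\ell=2$ in the sign case and $\ell=1$ in the 0-1 case.

Let $\mathsf x\sim\text{Bernoulli}(\rho)$ and $\mathsf g\sim\mathcal N(0,1)$ be independent. For square-integrable $r=r(\mathsf x,\mathsf g)\ge0$, define
$$a(r)=\sqrt\rho\,\mathbb E[\mathsf gr]+\ell\,\mathbb E[\sqrt r]\sqrt{\mathbb Er},\qquad b(r)=\rho\,\mathbb E[r^2]+(\mathbb E[\mathsf xr])^2,$$
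$$\alpha_*=\max_{r\ge0}\,\{2a(r)-b(r)\}=\max_{a(r)>0}\frac{a(r)^2}{b(r)}.\tag{2}$$

**Theorem 1.** Fix $D$ and let $k=o(N)$.

(a) If $\rho\ge1/2$ and $\alpha>\alpha_*$, then $\mathcal S_1$ recovers $x$ w.h.p.

(b) If $\alpha<\alpha_*$, then w.h.p. $\mathcal S_D\cap\mathcal P_k$ does not recover $x$.

Thus, in the sign case and in the 0-1 case with $\rho\ge1/2$, every convex set between $\mathcal S_D\cap\mathcal P_k$ and $\mathcal S_1$ has threshold $\alpha_*$. The condition $k=o(N)$ cannot be weakened.

**Theorem 2.**

(a) Let $\rho\ge1/2$ and $k\ge\nu N$ for a fixed $\nu>0$. There is $c>0$ such that $\mathcal S_1\cap\mathcal P_k$ recovers $x$ w.h.p. whenever $\alpha>\alpha_*-c$.

(b) In the sign case, $\mathcal H$ recovers $x$ w.h.p. whenever $\alpha>2\ln2$.

**Theorem 3.** In the 0-1 case with known $\rho\in(0,1)$, suppose that
$$\alpha>\alpha_{\rm MP}:=-2\rho\ln\rho-2(1-\rho)\ln(1-\rho)-\tfrac12\ln\rho .$$
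Then Algorithm 1, with sufficiently small parameters, returns $x$ w.h.p. in $O(N^3)$ arithmetic operations. At $\rho=0.55$ we have $\alpha_{\rm MP}<\alpha_*$.

## III. Phase Transition of the Relaxations

### A. Reduction to One Gaussian Matrix

**Step 1)** Let $W$ be a GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. Both $\sqrt{N/2}\,W$ and $\sqrt N(A_i+A_i^{\mathsf T})/2$ are standard Gaussian vectors in the space of symmetric matrices. Let $\mathcal C$ be the cone generated by $\mathcal K-xx^{\mathsf T}$, with polar $\mathcal C^\circ$, and put
$$\omega=\sup\{\langle W,\Delta\rangle:\Delta\in\mathcal C,\ \|\Delta\|_F\le1\}=\operatorname{dist}(W,\mathcal C^\circ).$$
The statistical dimension of $\mathcal C$ is $\delta=\frac N2\mathbb E\omega^2$.

Recovery means that a uniformly random subspace of codimension $M$ meets $\mathcal C$ only at $0$. By [12, Thm. 7.1], this holds if $M\ge\delta+\lambda$ and fails if $M\le\delta-\lambda$, except with probability $4e^{-\lambda^2/(8\delta+8\lambda)}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\omega\le2/N$. It therefore suffices to compare $\omega^2/2$ with $\alpha$ w.h.p.

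**Step 2)** Put $\varepsilon=\mathbf 1-2x$, and let $\Pi$ project onto $x^\perp$. The vector $Wx$ is independent of $\Pi W\Pi$ and has covariance $(\|x\|^2I+xx^{\mathsf T})/N$. We may thus realize $W$ by
$$Wx=\frac{\|x\|\,\varepsilon\odot g+g_0x}{\sqrt N},\qquad\Pi W\Pi=\Pi W'\Pi,\tag{3}$$
where $g\sim\mathcal N(0,I)$, $g_0\sim\mathcal N(0,1)$ and the GOE matrix $W'$ are independent.

For a symmetric matrix $P$, define
$$\Delta(P)=P+xv^{\mathsf T}+vx^{\mathsf T},\qquad v=\ell^{-1}\varepsilon\odot\operatorname{diag}(P).$$
Every $\xi\in\mathcal X^N$ satisfies $\xi\xi^{\mathsf T}-xx^{\mathsf T}=\Delta((\xi-x)(\xi-x)^{\mathsf T})$. Hence, for $X=\tilde{\mathbb E}\xi\xi^{\mathsf T}$,
$$X-xx^{\mathsf T}=\Delta(P),\qquad P=\tilde{\mathbb E}(\xi-x)(\xi-x)^{\mathsf T}\succeq0.\tag{4}$$

**Lemma 1.** Let $Q\succ0$, let $\mathcal Z\ne\{0\}$ be a closed cone in $\mathbb R^N$, and put $z_0=Q^{-1}h/\sqrt N$ with $h\sim\mathcal N(0,I)$. Then
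$$\mathbb E\max_{z\in\mathcal Z,\ \|z\|=1}z^{\mathsf T}(W'-Q)z\le\frac{\operatorname{Tr}Q^{-1}}N-\mathbb E\min_{z\in\mathcal Z}(z-z_0)^{\mathsf T}Q(z-z_0),$$
and the maximum has variance at most $2/N$.

*Proof.* On the unit sphere, the increments of $z^{\mathsf T}W'z$ have variance $\frac4N(1-(z^{\mathsf T}z')^2)\le\frac4N\|z-z'\|^2$. The Sudakov–Fernique inequality [13, Thm. 2.2.3] lets us replace this process by $2h^{\mathsf T}z/\sqrt N$. Now complete the square. The variance bound is the Poincaré inequality. ∎

### B. Recovery Above the Threshold

We prove Theorem 1(a) by constructing a point of $\mathcal C^\circ$ close to $W$.

**Step 3)** The functional $a$ is continuous in $L^2$. It is concave, because $\mathbb E[\sqrt r]\sqrt{\mathbb Er}$ is the geometric mean of the concave functionals $(\mathbb E\sqrt r)^2$ and $\mathbb Er$. As $b$ is strongly convex, $2a-b$ has a unique maximizer $r\neq0$. Scaling gives $a(r)=b(r)=\alpha_*$. The infinite slope of the square root at zero forces $r>0$ almost surely.

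Put $u=\sqrt{r/\mathbb Er}$, $\theta=\mathbb Eu\le1$ and $\beta=\mathbb E[\mathsf xr]>0$. Varying $r$ on sets where it is bounded away from zero gives
$$\sqrt\rho\,\mathsf g+\frac\ell2\Big(\frac1u+\theta\Big)=\rho r+\beta\mathsf x.\tag{5}$$
The map $u\mapsto\rho(\mathbb Er)u^2-\ell/(2u)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. So $u$ is an increasing function of $\sqrt\rho\,\mathsf g-\beta\mathsf x$, and $u^2+1/u=O(1+|\mathsf g|)$. Write $\bar u_j=\mathbb Eu(j,\mathsf g)$ and $\lambda_j=\mathbb E[1/u(j,\mathsf g)]$ for $j=0,1$. Then $\lambda_1>\lambda_0$.

**Step 4)** For a small real $\eta$, put $u_i=u(x_i,g_i)$, $U=\operatorname{Diag}(u_i)$ and $d_i=1/u_i+\theta+\eta$. Define the symmetric matrices $B$ and $Z$ by
$$\Pi B\Pi=-\Pi W'\Pi,\qquad Bx=\tfrac\ell2\,\varepsilon\odot d,\qquad Z=B+\operatorname{Diag}(d).$$
Then $\langle B,\Delta(P)\rangle=\langle Z,P\rangle$. By (4), $Z\succeq0$ implies $-B\in\mathcal C^\circ$, and hence $\omega\le\|W+B\|_F$.

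We have $\Pi(W+B)\Pi=0$. By (3) and (5), the entries of $f=(W+B)x$ are asymptotically distributed as $(1-2\mathsf x)(\rho r+\beta\mathsf x+\ell\eta/2)$. The law of large numbers gives
$$\tfrac12\|W+B\|_F^2=\frac{\|f\|^2}{\|x\|^2}-\frac{(f^{\mathsf T}x)^2}{2\|x\|^4}\longrightarrow\rho\,\mathbb E[r^2]+\beta^2+\ell\eta\,\mathbb Er+O(\eta^2).\tag{6}$$
The first two terms add up to $b(r)=\alpha_*$.

**Step 5)** To control the direction $x$, set $\psi=0$ in the sign case and
$$\psi=\frac{d-(\theta+1/\bar u_1)x}{\sqrt{2d^{\mathsf T}x}}$$
in the 0-1 case. We claim that $\psi^{\mathsf T}U\psi\le1-c_1$ w.h.p. for small $|\eta|$, with $c_1>0$ independent of $\eta$.

In the 0-1 case with $\eta=0$, the quantity $(2d^{\mathsf T}x/N)(1-\psi^{\mathsf T}U\psi)$ converges to
$$\rho\,(\lambda_1+2\theta+1/\bar u_1)-(1-\rho)(\lambda_0+2\theta+\theta^2\bar u_0).$$
For $\rho\ge1/2$ this is positive by a termwise comparison. For the last terms, use $\theta=(1-\rho)\bar u_0+\rho\bar u_1\le1$, which gives $\rho(1-\rho)\bar u_0\bar u_1\le1/4\le\rho^2$. Continuity in $\eta$ proves the claim.

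Therefore $Q=U^{-1}-\psi\psi^{\mathsf T}$ satisfies
$$Q\succeq c_1U^{-1},\qquad Q^{-1}=U+\frac{U\psi\psi^{\mathsf T}U}{1-\psi^{\mathsf T}U\psi}.\tag{7}$$
Since $\max_iu_i=o(N)$ w.h.p., we get $\operatorname{Tr}Q^{-1}/N\to\theta$.

**Step 6)** Let $\eta>0$. Apply Lemma 1 conditionally on $g$, with $\mathcal Z=\mathbb R^N$. W.h.p., every $z\perp x$ satisfies
$$z^{\mathsf T}Zz=(\theta+\eta)\|z\|^2-z^{\mathsf T}(W'-Q)z+(\psi^{\mathsf T}z)^2\ge(\psi^{\mathsf T}z)^2.\tag{8}$$
In the sign case $Zx=0$, so $Z\succeq0$. In the 0-1 case $Zx=d/2$, and (8) gives, for every real $t$,
$$(z+tx)^{\mathsf T}Z(z+tx)\ge\frac{(d^{\mathsf T}z+t\,d^{\mathsf T}x)^2}{2d^{\mathsf T}x}\ge0.\tag{9}$$
Letting $\eta\downarrow0$ in (6) proves Theorem 1(a). ∎

### C. Cutting Planes on Linearly Many Variables

**Step 7)** Fix a set $S$ of $\lfloor\nu N/3\rfloor$ indices on which $x_i=1$. Let $\mathcal Z$ be the cone of vectors taking at most two values on $S$. It is invariant under adding multiples of $x$.

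Let $X\in\mathcal S_1\cap\mathcal P_k$. In (4) we have $\tilde{\mathbb E}\xi=\operatorname{diag}(X)$ in the 0-1 case, and we may take $\tilde{\mathbb E}\xi=0$ in the sign case. The first two pseudo-moments on $S$ are then those of a distribution on $\mathcal X^S$. So $P_{SS}=VV^{\mathsf T}$, where each column of $V$ takes at most two values.

The matrix $\tilde V=P_{\cdot S}P_{SS}^{+}V$ extends $V$. The Schur complement $P-\tilde V\tilde V^{\mathsf T}$ is positive semidefinite and vanishes on $S$. Thus $P$ is a sum of matrices $zz^{\mathsf T}$ with $z\in\mathcal Z$, and we need (8) only on $\mathcal Z$.

By (7), the distance from $z_0$ to $Uh/\sqrt N$, in the norm defined by $U^{-1}$, tends to zero in probability. W.h.p., each of the intervals $[-3,-2]$, $[-\frac12,\frac12]$, $[2,3]$ contains $u_ih_i$ for $\Omega(N)$ indices $i\in S$ with $|g_i|\le1$. Any two numbers are both at distance at least $1/2$ from one of these intervals.

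The subtracted term in Lemma 1 is therefore at least some $c_2>0$, uniformly for small $|\eta|$. Hence (8) and (9) hold on $\mathcal Z$ for a small *negative* $\eta$. By (6), Theorem 2(a) follows. ∎

**Step 8)** For Theorem 2(b) we sharpen a symmetry argument of [6]. The normal cones at the $2^{N-1}$ vertices of $\mathcal H$ are congruent and tile the space, so $\mathcal C^\circ$ has Gaussian measure $2^{1-N}$.

Talagrand's inequality [14] bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. Applied to the Gaussian conditioned on $\mathcal C^\circ$, it gives $\delta\le2(N-1)\ln2$. ∎

### D. Failure Below the Threshold

We construct a point of $\mathcal S_D\cap\mathcal P_k$ that flips coordinate $i$ at a rate nearly proportional to $r(x_i,g_i)$. We use the following tool.

**Lemma 2.** For all $D$ and $C$ there is $\mu_0>0$ with the following property. Let $\bar s\in[1/C,1-1/C]^N$. Let $R$ be symmetric with unit diagonal, $C^{-1}I\preceq R\preceq CI$ and $\mu:=\max_{i\ne j}|R_{ij}|\le\mu_0$. Then some level-$D$ pseudo-expectation on $\{0,1\}^N$ has mean $\bar s$ and correlation matrix $R$.

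**Step 9)** By continuity and scaling, it suffices to show $\omega^2/2\ge a(r)^2/b(r)-o(1)$ for every positive, finitely valued $r$ with $\mathbb Er=1$ and $a(r)>0$. Fix such an $r$ and a small $\eta>0$. Redefine
$$u=\sqrt{(1-\eta)r},\qquad\theta=\mathbb Eu,\qquad d=1/u+\theta,$$
and evaluate $r,u,d$ at $(x_i,g_i)$ to obtain $r_i,u_i,d_i$. We condition on $g$ and put $T=\operatorname{Diag}(d_i)-W'$.

For small $\tau>0$, Lemma 1 with $Q=\operatorname{Diag}(1/u_i-\tau)$ gives
$$\lambda_{\min}(T)\ge\theta+\tau-\mathbb E\frac u{1-\tau u}-o(1)=\eta\tau-O(\tau^2)-o(1).$$
So $T\succeq2cI$ w.h.p., for some $c>0$. Define $P=\eta\,\varphi(T)$, where $\varphi(t)=\max(t,c)^{-2}$.

Pastur's theorem [15] says that $N^{-1}\operatorname{Tr}(T-z)^{-1}\to\zeta(z)-z$ for $\operatorname{Im}z>0$, where
$$z=\zeta-\mathbb E(d-\zeta)^{-1}.\tag{10}$$
The Schur complement formula then gives $(T-z)^{-1}_{ii}\to(d_i-\zeta(z))^{-1}$ in probability.

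By the spectral gap, $\zeta$ is analytic near $(-\infty,0]$, and $\zeta(z)\to-\infty$ as $z\to-\infty$. The right side of (10) is strictly increasing on $(-\infty,\theta]$. At $\theta$ it vanishes and has derivative $1-\mathbb Eu^2=\eta$. Hence $\zeta(0)=\theta$ and $\zeta'(0)=1/\eta$.

Differentiating the limit $(d_i-\zeta(z))^{-1}$ at zero gives $\mathbb EP_{ii}\to u_i^2$. This is uniform in $i$, because indices with equal $u_i$ are exchangeable. We also get $N^{-1}\operatorname{Tr}T^{-1}\to\theta$.

**Step 10)** The law of $T$ is invariant under conjugation by diagonal sign matrices, so $\mathbb EP$ is diagonal. Since $\varphi$ is Lipschitz, $P$ is a Lipschitz function of $W'$ in Frobenius norm. For a unit vector $z$, Gaussian concentration gives
$$\mathbb P\big(|z^{\mathsf T}(P-\mathbb EP)z|>\epsilon\big)\le2e^{-c'\epsilon^2N}.$$
We may assume $k\ge2$. A union bound over $\binom Nk9^k=e^{o(N)}$ net points yields
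$$\max_{|S|\le k}\big\|(P-\operatorname{Diag}(u_i^2))_{SS}\big\|\to0\tag{11}$$
in probability. The matrix $W-W'$ has rank at most two and, w.h.p., bounded norm. Thus
$$\frac{\langle W,P\rangle}N=\frac1N\sum_id_iP_{ii}-\frac\eta N\operatorname{Tr}T^{-1}+o(1)\to2(1-\eta)\theta.\tag{12}$$

**Step 11)** Put $\Sigma=\eta\operatorname{Diag}(\varepsilon)(P+\eta I)\operatorname{Diag}(\varepsilon)$, and choose $\bar s_i<1/2$ with $\bar s_i(1-\bar s_i)=\Sigma_{ii}$. By (11) and Lemma 2, w.h.p. there is a level-$D$ pseudo-expectation in $s\in\{0,1\}^N$ with mean $\bar s$ and covariance $\Sigma$. Setting $\xi=x+\ell\,\varepsilon\odot s$ gives $X=\tilde{\mathbb E}\xi\xi^{\mathsf T}\in\mathcal S_D$.

To show $X\in\mathcal P_k$, we use Krivine's rounding (see [16]). Let $|S|=k$ and $s_0=\min_i\bar s_i\ge\eta^2$. Let $E$ be the off-diagonal part of $\Sigma_{SS}/s_0^2$. By (11), w.h.p. $\|E\|\le1/2$ for all such $S$.

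The operator norm is submultiplicative for entrywise products, so the entrywise sine satisfies $\|\sin(\pi E/2)\|\le\sinh(\pi/4)<1$. Let $\sigma$ be the vector of signs of a centered Gaussian with covariance $I+\sin(\pi E/2)$. The arcsine identity gives $\mathbb E\sigma\sigma^{\mathsf T}=I+E$. Given $\sigma$, draw independent $s_i\sim\text{Bernoulli}(\bar s_i+s_0\sigma_i)$. This distribution has mean $\bar s_S$ and covariance $\Sigma_{SS}$, so $X\in\mathcal P_k$.

**Step 12)** By (4), $X-xx^{\mathsf T}=\ell^2\eta\,\Delta(P')$, where
$$P'=P+\eta I+\eta^{-1}(\varepsilon\odot\bar s)(\varepsilon\odot\bar s)^{\mathsf T}.$$
Here $\bar s_i=O(\eta)$, with a constant depending only on $r$. So $P'_{ii}=r_i+O(\eta)+o(1)$, and $P'-P\succeq0$ has trace $O(\eta N)$. Also $\|P\|_F=o(N)$. From (3) and (12),
$$\frac{\langle W,\Delta(P')\rangle}N=\frac2\ell a(r)+O(\eta)+o(1),\qquad\frac{\|\Delta(P')\|_F^2}{N^2}=\frac2{\ell^2}b(r)+O(\eta)+o(1).$$
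Hence $\omega^2/2\ge a(r)^2/b(r)-O(\eta)-o(1)$. Letting $\eta\downarrow0$ proves Theorem 1(b). ∎

## IV. Extension of the Pseudo-Moments

We prove Lemma 2. The construction is a generating-function form of Kunisky's tree expansion [11], with biased variables and an Onsager correction in the manner of [17]. Notation in this section is local, and constants depend only on $C$ and the degrees involved.

**Step 1)** A *split* $\sigma$ of a tensor $T$ assigns each index position to the left or the right. Let $\|T\|_\sigma$ be the operator norm of the resulting matrix. A split is *proper* if neither side is empty, and $\|T\|$ denotes the maximum over proper splits. We use three rules.

- **(T1)** Multiply $T$ by $B_i(b)$, where $i$ is a tuple of indices of $T$ on one side and $b$ is a possibly empty tuple of new indices. Then $\|T\|_\sigma$ grows by a factor of at most $\max_i\|B_i\|_\sigma$. Indeed, we multiply $T\otimes I$ by a block-diagonal matrix.
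- **(T2)** Multiplying $T$ by a matrix entry $B_{ij}$, where $i,j$ are indices of $T$, costs at most the largest row norm of $B$. The same holds with column norms. To see this, apply (T1) with a new index $j'$ on the side of $j$, and keep the submatrix $j'=j$.
- **(T3)** If $a,b$ are nonempty tuples and $\sigma$ is proper on $(a,b)$, then
$$\Big\|\sum_jA(j,a)B(j,b)B'(j,c)\Big\|_\sigma\le\|A\|\,\|B\|\max_j\|B'(j,\cdot)\|_\sigma .$$
By symmetry, assume that $a$ has a left index and $b$ a right index. Place $j$ on the right in $A$ and on the left in $BB'$. Then multiply $A\otimes I$ by $I\otimes BB'$ and use (T1).

With $B'=1$, rule (T3) says that $\|\cdot\|$ is submultiplicative under contraction of one index. A proper split of nonempty tuples $(a,b,c)$ is proper on $(a,b)$ or on $(a,c)$. This gives a fourth rule.

- **(T4)** For such a split, the sum in (T3) is $O(\mu)$ if all three tensors have bounded norm and the slices of both $B$ and $B'$ at fixed $j$ are $O(\mu)$.

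A vector-valued formal power series without constant term is called $O(\delta)$ if each coefficient tensor, including its output index, has norm $O(\delta)$. It is *bounded* if it is $O(1)$. The tensor $\mathbb 1_{i=j=k}$ has norm one. So entrywise products, composition and multiplication by bounded matrices preserve boundedness. The result is $O(\mu)$ if one ingredient is.

**Step 2)** The standardized variables $\chi_i=(s_i-\bar s_i)/\sqrt{\bar s_i(1-\bar s_i)}$ satisfy $\chi_i^2=1+\kappa_i\chi_i$, with bounded $\kappa_i$. Put $w(m)=\kappa\odot m-m^2$ and $v=\mathbf 1+w$. For any normalized linear functional on the cube, the series $\Lambda(t)=\log\tilde{\mathbb E}e^{t^{\mathsf T}\chi}$ therefore obeys
$$\operatorname{diag}(\nabla^2\Lambda)=v(\nabla\Lambda).\tag{13}$$
We first solve (13) approximately. Put
$$Y=R-I,\qquad J=R^{-1},\qquad F=Y\odot Y,\qquad H=-F(I+F)^{-1}.$$
Since $I+F=R\odot R\succeq C^{-1}I$, these symmetric matrices are bounded. The rows of $F$, and hence of $H$, have norm $O(\mu)$.

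Define $V_i$ by $V_i''=1/v_i-1$ and $V_i(0)=V_i'(0)=0$. Set
$$U(m)=\sum_iV_i(m_i)-\tfrac12(\kappa\odot m)^{\mathsf T}Hm^2+\tfrac14(m^2)^{\mathsf T}Hm^2,$$
so that
$$\nabla U=V'(m)-\tfrac12\kappa\odot Hm^2-m\odot Hw.\tag{14}$$
Let $\Lambda_0$ be the formal Legendre transform of $\frac12m^{\mathsf T}Jm+U(m)$. Then $m=\nabla\Lambda_0(t)$ solves $m=Rt-R\nabla U(m)$, and is bounded by induction on the degree. Moreover, $\nabla^2\Lambda_0=(J+A+K)^{-1}$, where
$$A=\operatorname{Diag}(1/v-\mathbf 1-Hw),\qquad K_{ij}=-\kappa_iH_{ij}m_j-m_iH_{ij}(\kappa_j-2m_j).$$

**Step 3)** We show that, as a series in $m$,
$$\operatorname{diag}\big((J+A+K)^{-1}\big)=v+O(\mu).\tag{15}$$
Expand the inverse about $R$. Every term involving $K$ is a sum of products
$$B_0\operatorname{Diag}(f_1)B_1\cdots\operatorname{Diag}(f_l)B_l,\qquad l\ge1,$$
with bounded series $f_j$ and bounded matrices $B_j$. One of the $B_j$ begins or ends with $H$, so its rows or its columns are $O(\mu)$.

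The diagonal of such a product is the cycle tensor $B_0(i,j_1)\cdots B_l(j_l,i)$ applied to the $f_j$. Deleting the special factor leaves a path tensor, which is bounded by (T3). By (T2), these terms are $O(\mu)$.

For the other terms, put $\gamma=1/(1/v-Hw)$ and $G=\operatorname{Diag}(\gamma)=(I+A)^{-1}$. Then
$$(J+A)^{-1}=G+\sum_{l\ge0}GY\big((G-I)Y\big)^lG .$$
The term $l=0$ has zero diagonal. The terms $l\ge2$ give cycle tensors of $Y$ of length at least three, and these are $O(\mu)$ in every proper split:

- If two adjacent indices lie on the same side, their edge contributes a factor $\mu$ by (T1), and a path remains.
- Otherwise the sides alternate and the length is at least four. Removing one index $j$, with neighbors $i,k$, leaves a properly split path. By (T1), restoring it costs at most $\max_{i,k}(\sum_jY_{ij}^2Y_{jk}^2)^{1/2}=O(\mu)$.

The diagonal in (15) is thus $\gamma+\gamma^2\odot F(\gamma-\mathbf 1)+O(\mu)$.

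The slices of $Hw$ are $O(\mu)$, because the rows of $H$ are. By (T4), both $(Hw)^2$ and $F((v^2-\mathbf 1)\odot Hw)$ are $O(\mu)$. Therefore
$$\gamma=v+v^2\odot Hw+O(\mu),\qquad F(\gamma-\mathbf 1)=(F+FH)w+O(\mu)=-Hw+O(\mu).$$
The two terms $v^2\odot Hw$ cancel, which proves (15).

**Step 4)** Define $\tilde{\mathbb E}\prod_{i\in S}\chi_i$ to be the coefficient of $\prod_{i\in S}t_i$ in $e^{\Lambda_0}$. This specifies a linear functional on the cube with the required first two moments. Its series $\Lambda$ satisfies (13) and has the same square-free coefficients as $\Lambda_0$.

Let $T_n$ be the symmetric coefficient tensor of $\Lambda-\Lambda_0$ in degree $n$, so that $T_1=T_2=0$. We claim that $\|T_n\|=O(\mu)$. By (13) and (15),
$$\operatorname{diag}\nabla^2(\Lambda-\Lambda_0)=(\kappa-\nabla\Lambda-\nabla\Lambda_0)\odot\nabla(\Lambda-\Lambda_0)+O(\mu).$$
The degree $n-2$ part of the right side involves only $T_3,\dots,T_{n-1}$. By induction, $T_n(i,i,\cdot)$ is $O(\mu)$. By (T3), so is the restriction of $T_n$ to any diagonal $i_a=i_b$. By (T2), further diagonal restrictions do not increase the norm. As $T_n$ vanishes on distinct indices, inclusion–exclusion proves the claim.

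**Step 5)** It remains to prove positivity. Introduce commuting variables $p_i,q_i$ with $p_i^2=q_i^2=0$, and discard terms of degree above $D$ in either family. For $f=\sum f_{S,T}p^Sq^T$, let $|f|$ be the operator norm of the matrix $(f_{S,T})$. Taking tensor products shows that $|ff'|=O(|f||f'|)$. The *mixed part* of $f$ consists of the terms containing both $p$ and $q$.

Define polynomials $Q_S$ of degree at most $|S|$ by $e^{\chi^{\mathsf T}Jp-\Lambda(Jp)}=\sum_SQ_S(\chi)p^S$. Then
$$\sum_{S,T}\tilde{\mathbb E}[Q_SQ_T]\,p^Sq^T=\exp(p^{\mathsf T}Jq+E),\tag{16}$$
where $E$ is the mixed part of $\Lambda(Jz)-\frac12z^{\mathsf T}Jz$ at $z=p+q$. Step 6 shows that $|E|=O(\mu)$.

The coefficient matrix of $\exp(p^{\mathsf T}Jq)$ is block diagonal. Its blocks are the compressions of $J^{\otimes n}$ to square-free symmetric tensors, so it dominates $C^{-D}I$. For small $\mu$, the Gram matrix in (16) is therefore positive definite.

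In particular, the $Q_S$ with $|S|\le D$ are linearly independent functions on the cube. By counting, they form a basis of the functions of degree at most $D$. Hence $\tilde{\mathbb E}f^2\ge0$ for all such functions.

**Step 6)** By Step 4, we may replace $\Lambda$ by $\Lambda_0$ in $E$. Call a vector series in $(p,q)$ *bounded* if each bihomogeneous part is represented by a tensor of bounded norm. Call it *flat* if, in addition, each coordinate has $|\cdot|=O(\mu)$. For bounded $f$, flat $\phi,\phi'$ and a bounded matrix $B$, we have:

- **(F1)** $Hf$ and $B(f\odot\phi)$ are flat. The first follows from the row norms of $H$. For the second, apply (T1) to $f_j\phi_j$, with $j$ opposite an input index of $f$, and contract $j$ with a row of $B$.
- **(F2)** $|\sum_jp_jq_jh_j|=O(\max_j|h_j|)$ for any $h_j$, by (T1). In particular, $B(p\odot q)$ is flat if the entries of $B$ are $O(\mu)$.
- **(F3)** The mixed part of $\sum_jf_j\phi_j\phi_j'$ is $O(\mu)$, by (T4).

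Let $\mathcal I$ denote the sums of boundedly many vectors of the forms $p\odot\phi$, $q\odot\phi$ and $\phi\odot\phi'$. Put $e=p\odot q$ and $m=\nabla\Lambda_0(Jz)$, so that $m=z-R\nabla U(m)$. We claim that $m-z-\kappa\odot e$ is flat.

This is clear in degree one. Suppose it holds through degree $n$. We have $z^2=2e$ and $z\odot e=e^2=0$. So, through degree $n+1$, the vectors $m^2-2e$, $m^j$ for $j\ge3$, and $m\odot Hw$ lie in $\mathcal I$. Since $V'(m)=-\frac12\kappa\odot m^2+\cdots$, equation (14) becomes
$$-\nabla U(m)=\kappa\odot(e+He)+\iota+\kappa\odot H\iota',\qquad\iota,\iota'\in\mathcal I.\tag{17}$$
Multiply by $R=I+Y$. The entries of $Y\operatorname{Diag}(\kappa)+R\operatorname{Diag}(\kappa)H$ are $O(\mu)$. Thus (F1) and (F2) give the claim through degree $n+1$.

The gradient of $\Lambda_0(Jz)-\frac12z^{\mathsf T}Jz$ is $-\nabla U(m)$. By Euler's identity in each degree, it suffices to bound the mixed part of
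$$-z^{\mathsf T}\nabla U(m)=e^{\mathsf T}H(\kappa\odot z)+z^{\mathsf T}\iota+\big(H(\kappa\odot z)\big)^{\mathsf T}\iota'.$$
Each term is covered by (F2) or (F3). Hence $|E|=O(\mu)$, and Lemma 2 is proved. ∎

## V. The One-Pass Message Passing Algorithm

The algorithm uses the same scalar posterior-mean step as QMP. It reads each equation once, as in Bayesian online learning [18], so that its state evolution can be proved directly.

Let $e(\lambda)$ be the minimum mean square error for estimating $\mathsf x$ from $\lambda\mathsf x+\sqrt\lambda\,\mathsf g$. Put $q=\rho-e$ and $f=(\rho^2-q^2)/(2q)$. Given an estimate $m$ and a fresh batch of $n$ equations, define the message
$$\hat x=m+\frac N{2n\|m\|^2}\sum_j(y_j-m^{\mathsf T}A_jm)(A_j+A_j^{\mathsf T})m.\tag{18}$$

**Algorithm 1** (parameters $\epsilon,\delta>0$)

1. Initialize $\lambda=0$, $L=0$ and $m=\rho\mathbf 1$.
2. While $e(\lambda)>\epsilon/8$, compute (18) with $n=\lceil\delta N\rceil$, put $\gamma=\delta/f(\lambda)$, and update
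$$L\leftarrow L+\gamma\hat x,\qquad\lambda\leftarrow\lambda+\gamma,\qquad m_i\leftarrow\frac{\rho e^{L_i-\lambda/2}}{1-\rho+\rho e^{L_i-\lambda/2}}.$$
3. Round $m$ to $\{0,1\}^N$.
4. For $j=0,1,\dots$, while $\epsilon_j=4^{-j}\epsilon\ge1/N$, compute (18) with $n=\lceil\sqrt{\epsilon_j}N\rceil$ and replace $m$ by the rounding of $\hat x$.
5. Output $m$.

Each equation costs $O(N^2)$ operations. We now prove Theorem 3.

**Step 1)** Put $E=xx^{\mathsf T}-mm^{\mathsf T}$ and $G_j=\sqrt N(A_j+A_j^{\mathsf T})/2$. Split each $G_j$ along $E$ and orthogonally to it. This gives
$$\frac1n\sum_j\langle G_j,E\rangle G_j=\tau E+\sqrt{\tau/n}\,\big(\|E\|_FG-\zeta E\big),$$
where $n\tau\sim\chi^2_n$, $G$ is an independent standard symmetric Gaussian matrix, and $\zeta\sim\mathcal N(0,1)$ is its component along $E$.

We may write $Gm=(\|m\|h+h_0m)/\sqrt2$, with $h\sim\mathcal N(0,I)$ and $h_0\sim\mathcal N(0,1)$ independent of the past. For $m\in[0,1]^N$ with $\|m\|^2=\Omega(N)$, it follows that
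$$\hat x=x+\frac{m^{\mathsf T}(x-m)}{\|m\|^2}x+\frac{\|E\|_F}{\|m\|}\sqrt{\frac\tau{2n}}\,h+\vartheta,\qquad\mathbb E\|\vartheta\|_\infty^2=O(1/n).\tag{19}$$

**Step 2)** In Line 2, the empirical law of $(x_i,L_i)$ converges to that of $(\mathsf x,\lambda\mathsf x+\sqrt\lambda\,\mathsf g)$. Indeed, suppose this holds before a round. Then $m_i$ is the scalar posterior mean, so $x^{\mathsf T}m/N\to q$, $\|m\|^2/N\to q$ and $\|E\|_F^2/N^2\to\rho^2-q^2$. By (19), $\hat x$ is asymptotically $x$ plus fresh Gaussian noise of variance $1/\gamma$. This completes the induction.

The number of rounds does not depend on $N$. After Line 3 there are at most $\epsilon N$ errors w.h.p. Each round uses $f(\lambda)\gamma N+O(1)$ equations. The total divided by $N$ is a Riemann sum, whose limit as $\delta\downarrow0$ is at most $\int_0^\infty f$.

The I-MMSE relation [19] says that $\int_0^\infty e$ is twice the entropy of $\mathsf x$. Linear estimation gives $e\le\bar e:=(\lambda+1/(\rho-\rho^2))^{-1}$. Since $f=e+e^2/(2(\rho-e))$,
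$$\int_0^\infty f\le\int_0^\infty e+\int_0^{\rho-\rho^2}\frac{d\bar e}{2(\rho-\bar e)}=\alpha_{\rm MP}.$$

**Step 3)** Suppose that $m$ has at most $\epsilon_jN$ errors before round $j$ of Line 4. Then $\|E\|_F\le2N\sqrt{\epsilon_j}$. For small $\epsilon$, (19) shows that, outside an event of probability $O(1/n)$, an error at $i$ requires $|h_i|\ge c\,\epsilon_j^{-1/4}$.

The expected number of such indices is $O(\epsilon_j^2N)$. The probability that there are more than $\epsilon_jN/4$ is $O(\epsilon_j)$ by Markov's inequality. For fixed $j$, it tends to zero by the law of large numbers. By dominated convergence, the sum of these probabilities tends to zero. The terms $O(1/n)$ add up to $O(N^{-1/2})$.

So w.h.p. the last round leaves no error. Line 4 uses $2\sqrt\epsilon N+O(\log N)$ equations at most. Taking $\epsilon$ and then $\delta$ small proves the recovery claim. The comparison with $\alpha_*$ is checked next. ∎

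## VI. Validation and Discussion

Taking $r=e^{t\mathsf g}$ in (2) gives, for $t\ge0$,
$$\alpha_*\ge\frac{(\sqrt\rho\,t+\ell e^{-t^2/8})^2}{\rho e^{t^2}+\rho^2}.\tag{20}$$

**(i) Sign case.** With $t=1/2$, (20) gives $\alpha_*>2.60$. For any positive $s=s(\mathsf g)$, Cauchy–Schwarz gives $2\mathbb E[\sqrt r]\sqrt{\mathbb Er}\le\mathbb E[rs]+\mathbb E[r]\,\mathbb E[1/s]$. Substituting in (2) yields
$$\alpha_*\le\operatorname{Var}(\mathsf g+s)+\tfrac12\big(\mathbb E[s+1/s]\big)^2,$$
and $s=e^{-\mathsf g/3}$ gives $\alpha_*<2.67$. Solving (5) by numerical quadrature gives $\alpha_*\approx2.629$. The exact hull needs at most $1.39N$ equations.

**(ii) 0-1 case.** At $\rho=0.55$, (20) with $t=1/2$ gives $\alpha_*>1.78$, while $\alpha_{\rm MP}<1.68$. This proves the last claim of Theorem 3. Quadrature gives $\alpha_*\approx1.96$. The quadrature values are not used in any proof.

**(iii) Scope.** For $\rho<1/2$ we prove only the failure half of Theorem 1. There (20) gives $\alpha_*\ge1/(\rho+\rho^2)$, so sparse signals are harder for these feasibility programs. Our relaxations are fixed before the data are seen, as in [6], and the equations constrain only $X$. Hierarchies that also multiply the equations (1) by monomials are not covered. Theorem 3 concerns Algorithm 1 and makes no claim about QMP itself.

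## VII. Conclusion

We determined the number of Gaussian quadratic equations that the semidefinite relaxation needs for sign signals and for 0-1 signals of density at least $1/2$. The basic relaxation already attains the threshold of every fixed sum-of-squares level, even when that level is combined with all cutting planes on $o(N)$ variables. Cutting planes on linearly many variables do strictly better. So does a simple message passing algorithm at the density used in [1].
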